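# The Price of an Unknown Topology: Online Influence Maximization without the Greedy Factor in Low-Rank Non-Stationary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser seeds $K$ of $N$ users in each of $T$ time stages. The social network is unknown and changes over time, and only the marginal spread of each seed is reported. The RSB algorithm of Bao et al. earns a $1-1/e$ fraction of the reward of the best fixed seed set, up to a regret of order $\sqrt T$. We study the cost of removing the factor $1-1/e$ when computation is unrestricted and the network does not react to the advertiser. The bounds depend on the *rank* $\rho$ of the network, which is at most the number of distinct reverse reachable sets that ever occur. If these sets are known, linear bandits give regret $\tilde O(N\sqrt{K\rho T})$. We prove that this rate is lost when they are unknown. For $K\ge2$ and $N\ge(33K)^2$, every policy has regret at least
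$$2^{-O(K)}N\min\Big\{T,\ N^{1/3}T^{2/3},\ \sqrt{\tbinom NK T}\Big\}$$
on a network that switches among only $2^{O(K)}\ln N$ graphs. Conversely, regret $\mathrm{poly}(K,\rho,\ln N)\,N^{4/3}T^{2/3}$ is attainable on all networks of rank at most $\rho$. We also show that, for fixed $K$ and $\varepsilon$, $O(\rho^2N\ln N)$ stages bring the average regret down to $\varepsilon N$, and that neither the exponent of $\rho$ nor that of $N$ can be lowered.

## I. Introduction

In viral marketing, a company hands its product to a few seed users and relies on them to pass the news along. Choosing the seeds is the influence maximization problem [2]. An outside advertiser rarely sees the social ties along which the news travels, and the ties change while the campaign runs.

Bao et al. [1] formulated this task as a bandit problem. Their algorithm RSB needs no knowledge of the topology. If no user reaches more than $D$ users, its reward is at least $(1-1/e)OPT-O(KD\sqrt{TN\ln N})$, where $OPT$ is the reward of the best fixed seed set. In a long campaign, the factor $1-1/e$ accounts for almost all of the loss that this guarantee allows.

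That factor is motivated by NP-hardness, which does not say whether the feedback contains enough information to reach $OPT$. Without structure, about $\binom NK$ stages can be needed, as in other bandit problems with nonlinear rewards [8]–[10]. Some networks do have structure. For example, a network may alternate among a few live-edge graphs, or each user may listen to a single source. All spread functions then lie in a linear space of small dimension $\rho$, and an advertiser who knows the space can run a linear bandit algorithm. But the space is determined by the topology, which the advertiser in [1] does not know.

This paper measures the cost of that missing knowledge, for regret against $OPT$ itself.

- **The $\sqrt T$ rate is lost.** For fixed $K\ge2$ and $N\le T\le N^{3K-2}$, every policy has regret $\Omega(N^{4/3}T^{2/3})$ on some network of rank $O(\ln N)$. This holds even if each seed may depend on the gains of earlier seeds in the same stage (Theorem 3).
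- **The greedy factor can still be removed.** On networks of rank at most $\rho$, regret $\mathrm{poly}(K,\rho,\ln N)\,N^{4/3}T^{2/3}$ is attainable (Theorem 2). Hence $2/3$ is the optimal exponent of $T$ among bounds polynomial in $N$, $K$ and $\rho$.
- **The learning time grows from about $\rho$ to about $\rho^2N$.** For fixed $K$ and fixed accuracy, $O(\rho^2N\ln N)$ stages suffice. For odd $K\ge3$, rank of order $N^{(K-1)/2}$ and a small enough error, $\Omega(\rho^2N)$ stages are necessary (Corollary 2).

The upper bounds are information-theoretic and do not give efficient policies.

Sec. II reviews earlier work and Sec. III sets up the model. Secs. IV and V contain the algorithm and its analysis, Sec. VI contains the lower bounds, and Sec. VII concludes. The theorems are proved in the appendices.

## II. Related Work

### A. Bandits with Submodular and Nonlinear Rewards

Streeter and Golovin [3] and Radlinski et al. [4] run one bandit learner per position, as RSB does. Pasteris et al. [5] and Nikolaou and Terzi [6] obtain $\sqrt T$ regret from the total reward alone. All of these guarantees keep the greedy factor. Khim et al. [7] study adversarial influence maximization on a known graph with edge feedback.

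For regret against the optimum, treating every $K$-set as an arm is essentially optimal in several nonlinear models. See Simchowitz et al. [8], Han et al. [9], and Cesa-Bianchi and Papini [10]. We borrow from this line of work the device of hiding the optimal set through a parity constraint. The new difficulty is to hide it in a network of low rank.

Tajdini et al. [11] prove a $T^{2/3}$ lower bound of a shape similar to ours, for general submodular functions and a greedy benchmark. Their learner sees only the total reward and must pay to evaluate small sets. Marginal gains reveal all prefixes for free, so we need a different source of cost. The principle that costly information leads to the exponent $2/3$ comes from partial monitoring [12].

### B. Learning Coverage Functions

Chakrabarty and Huang [13] reconstruct a coverage function with $N$ sets and $m$ items from $O(Nm)$ value queries. Their function is fixed, the answers are exact, and the queried sets can be arbitrarily large. Here the function changes at every stage and at most $K$ users can be seeded. We know of no earlier regret bound against the optimum that is polynomial in $N$, $K$ and $m$ under these conditions.

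Our upper bound adapts several known ideas. Propagating relations through a low-rank moment matrix underlies flat extensions [14] and the learning of multiplicity automata [15]. We find integer relations by the counting argument from coin weighing [16], and real ones by determinant maximization, as for volumetric spanners [17]. The passage from information gain to adversarial regret follows [18]–[20].

## III. Problem Model

The users are $\mathcal N=\{1,\dots,N\}$, and $2\le K\le N$. In stage $t$, influence travels along a directed *live-edge graph* $G_t$. The spread $f_t(S)$ is the number of users reachable from $S$ in $G_t$, including $S$. Under independent cascade, edge $(n,m)$ is live with probability $p^t_{n,m}$. The linear threshold model has a live-edge description as well [2]. We allow any joint distribution of $G_1,\dots,G_T$ that does not depend on the advertiser's choices.

In each stage the advertiser selects $K$ distinct seeds one at a time, forming $S_t$. The marginal gain of each seed is revealed before the next is selected.

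**Definition 1.** The *weak regret* of a policy is
$$Reg(T)=OPT-\sum_{t=1}^T\mathbb E f_t(S_t),\qquad OPT=\max_{|S|=K}\sum_{t=1}^T\mathbb E f_t(S).$$

The greedy weak regret of [1] has $(1-1/e)OPT$ in place of $OPT$.

Let $A_t(u)$ be the set of users that can reach $u$ in $G_t$, called the *reverse reachable set* of $u$ [21]. Let $\mu_t$ be the distribution of $A_t(u)$ for a uniformly random user $u$. For $S,A\subseteq\mathcal N$, put $x_S(A)=\mathbf 1[S\cap A=\emptyset]$. Writing $\mu(g)$ for the mean of $g$ under $\mu$, we have
$$f_t(S)=N\big(1-\mu_t(x_S)\big),\qquad x_Sx_{S'}=x_{S\cup S'}.$$

**Definition 2.** Let $\phi_A=(x_S(A))_{|S|\le K}$. The *rank* of a family of sets $A$ is the dimension of the span of their vectors $\phi_A$. A network has *rank at most $\rho$* if, in every realization, the family $\{A_t(u):t\le T,\ u\in\mathcal N\}$ has rank at most $\rho$.

Counting reverse reachable sets gives the following examples.

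- If $G_t$ is always one of $L$ graphs, in any order, the rank is at most $LN$.
- If the topology is fixed and all but $b$ edges have probability 1, the rank is at most $2^bN$, however the other probabilities vary.
- If the topology is always one of $L$ graphs of maximum indegree one, the rank is at most $LN^2$, for arbitrary time-varying probabilities.

Networks with many uncertain edges into the same user can have rank as large as $\binom NK$, and our upper bounds are not useful for them.

Let $Reg^*(N,K,\rho,T)$ be the least worst-case weak regret over networks of rank at most $\rho$, for policies that know only $N,K,\rho,T$.

For comparison, suppose the span $V$ of the vectors $\phi_{A_t(u)}$ is announced in advance. The loss $\mu_t(x_S)$ is coordinate $S$ of a vector in $V$, so the problem is a linear bandit. With $M$ actions in dimension $\rho$ and losses in $[0,1]$, regret $O(\sqrt{\rho T\ln M})$ is attainable [22]. A known topology therefore gives
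$$Reg(T)=O\big(N\sqrt{K\rho T\ln N}\big).\tag{1}$$

## IV. PMU: Probing the Most Uncertain Seed Sets

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mu_t(x_S)$ | fraction of users that $S$ misses in stage $t$ |
| $V$ | span of all vectors $\phi_{A_t(u)}$ |
| $S^*$ | best $K$-set for the realized graphs, with ties broken by a fixed rule |
| $r$ | least positive integer with $2^r>(r+1)^\rho$, so $r=O(\rho\ln 2\rho)$ |
| $\mathcal H_t$ | modes and values recorded before stage $t$ |
| $\gamma$ | exploration probability |

**Main Idea.** There are finitely many graph sequences of rank at most $\rho$ and finitely many deterministic policies. By the minimax theorem, it is enough to do well against each known prior over these sequences.

Given a prior, the algorithm usually plays the seed set with the best posterior mean. Otherwise it probes the set whose expected spread depends most on the unknown space $V$, or the set whose expected spread depends most on the unknown optimum $S^*$. The analysis shows that when neither probe is informative, the set with the best posterior mean is nearly optimal.

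**Algorithm Steps.** To *probe* a set $Q$ with $|Q|\le K$, seed its members first and fill the remaining positions arbitrarily. The first $|Q|$ gains add up to $f_t(Q)$, which gives $\mu_t(x_Q)$.

> **Algorithm 1: PMU**
>
> *Input:* a prior over graph sequences, and $\gamma\in(0,1]$.
>
> For $t=1,\dots,T$:
>
> 1. Compute $\bar\mu_t=\mathbb E[\mu_t\mid\mathcal H_t]$, $\ \nu_t=\mathbb E[\mu_t\mid\mathcal H_t,V]$ and $\mu_t^*=\mathbb E[\mu_t\mid\mathcal H_t,S^*]$. The last two are functions of the unknown $V$ and $S^*$.
> 2. Among sets $Q$ with $|Q|\le K$, let $Q_t^1$ maximize $\mathrm{Var}(\nu_t(x_Q)\mid\mathcal H_t)$ and let $Q_t^2$ maximize $\mathrm{Var}(\mu^*_t(x_Q)\mid\mathcal H_t)$. Call the two maxima $\sigma_t^2$ and $\tau_t^2$.
> 3. Choose one of three modes. With probability $\gamma/2$ probe $Q_t^1$, and with probability $\gamma/2$ probe $Q_t^2$. Otherwise play a $K$-set minimizing $\bar\mu_t(x_S)$.
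> 4. Record the mode and, after a probe, the probed value.

The minimax theorem turns the guarantees for all priors into a single randomized policy that needs no prior.

## V. Regret Analysis

### A. Reduction from All Seed Sets to Single Probes

A random set function can have tiny variance at every fixed set and still have a large spike at one hidden set. A union bound controls such spikes only at the cost of a factor $\binom NK^{1/2}$. The following theorem replaces this factor by a polynomial. Its proof is in Appendix A.

**Theorem 1.** *Let $\bar\mu$ be a fixed distribution on subsets of $\mathcal N$, and let $\nu$ and $\mu$ be random distributions on such subsets. Assume that the support of $\nu$ always has rank at most $\rho$, and that for all $|Q|\le K$,*
$$\mathbb E\big(\nu(x_Q)-\bar\mu(x_Q)\big)^2\le\sigma^2,\qquad \mathbb E\big(\mu(x_Q)-\bar\mu(x_Q)\big)^2\le\tau^2 .$$
*Then $\mathcal E=\mathbb E\max_{|S|=K}|\mu(x_S)-\bar\mu(x_S)|$ satisfies both*
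$$\mathcal E\le 7K^2r^2\big(\sigma+\sqrt N\,\tau\big)\tag{2}$$
*and*
$$\mathcal E\le 7K\big(7\sqrt\rho\,\sigma+4\rho\sqrt N\,\tau\big)^{1/2}.\tag{3}$$

Neither $\bar\mu$ nor $\mu$ is assumed to have low rank. This matters because posterior averages of low-rank networks usually have high rank.

The proof approximates each $x_I$ with $|I|\le K/2$ by a combination of a few fixed functions $x_B$. The mean squared error of such an approximation involves only sets of size at most $K$, so probes control it. For (2) we use coefficients in $\{-1,0,1\}$. The error is then an integer and is at most its own square in absolute value. This avoids a square root and leads to the exponent $2/3$.

### B. Bounding the Weak Regret

The space $V$ has entropy at most $\rho N$, and $S^*$ has entropy at most $K\ln N$. These quantities limit how long $\sigma_t$ and $\tau_t$ can stay large. Appendix B derives the following bounds.

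**Theorem 2.** *For all $N\ge K\ge2$ and all integers $\rho,T\ge1$,*
$$Reg^*(N,K,\rho,T)\le 11N\big(K^4r^4N(\rho+K\ln N)\big)^{1/3}T^{2/3},\tag{4}$$
$$Reg^*(N,K,\rho,T)\le 25N\big(K^5\rho^2N\ln N\big)^{1/5}T^{4/5}.\tag{5}$$
*If it is known that no user reaches more than $D$ users, the leading factor $N$ in (4) can be replaced by $KD$.*

No polynomial-time policy satisfies (4) unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A fixed deterministic network has rank at most $N$ and integer spreads, so such a policy would find its optimal seed set within polynomially many stages. That problem is NP-hard [2].

## VI. Lower Bounds

In both constructions, a *block* is a set of users with live edges in both directions between every two members. The networks finally obtained are deterministic graph sequences, that is, independent cascade networks with all $p^t_{n,m}\in\{0,1\}$.

### A. Dependence on the Number of Stages

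We use $K$ communities and one audience. In a rare state of the network, one hidden user in each community changes block, and the $K$ hidden users together are sure to reach the audience.

Seeding one candidate per community reveals nothing unless all $K$ candidates are the hidden ones. Other choices can test users individually, but they waste part of a seed. A small family of masking graphs makes every such test noisy. Appendix C gives the details.

**Theorem 3.** *Let $K\ge2$, $N\ge(33K)^2$ and $T\ge1$. For every policy there is a sequence $G_1,\dots,G_T$ on which*
$$Reg(T)\ge 2^{-O(K)}\,N\min\Big\{T,\ N^{1/3}T^{2/3},\ \sqrt{\tbinom NK T}\Big\}.$$
*Both the rank of the sequence and its number of distinct graphs are at most $2^{O(K)}\ln N$.*

**Corollary 1.** *(i) For each fixed $K\ge2$ there is a constant $c_K$ such that, if $c_K\ln N\le\rho\le(\ln N)^{O(1)}$, then for all $T$,*
$$Reg^*(N,K,\rho,T)=\tilde\Theta\Big(N\min\big\{T,\ N^{1/3}T^{2/3},\ \sqrt{N^KT}\big\}\Big),$$
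*where $\tilde\Theta$ hides powers of $\ln N$ as $N\to\infty$.*

*(ii) No bound $Reg^*\le g(K)(N\rho)^cT^{2/3-\delta}$ holds for all $N,K,\rho,T$, whatever the function $g$ and the constants $c,\delta>0$.*

*Proof.* The lower bound in (i) is Theorem 3. The first upper bound is trivial and the second is (4). The third follows by running Exp3 on all $K$-sets, since Exp3 has regret $O(\sqrt{MT\ln M})$ with $M$ arms and rewards in $[0,1]$ [23]. For (ii), choose $K$ with $(3K-2)\delta>c$, put $T=N^{3K-2}$, and let $N\to\infty$ in Theorem 3. ∎

If the graphs in Theorem 3 were announced but their order kept secret, (1) would give regret $O(N\sqrt T\ln N)$ for fixed $K$. The larger exponent is thus caused by the unknown topology.

### B. Dependence on the Rank

The second construction hides a parity constraint among users whose edges are $K$-wise independent. It is analyzed in Appendix D.

**Theorem 4.** *Let $K=2d+1\ge3$, $N\ge4K$ and $T\ge1$. For every policy there is a graph sequence of rank at most $2^{O(K)}N^d$ on which*
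$$Reg(T)\ge 2^{-O(K)}\,N\min\Big\{T,\tbinom NK\Big\}.$$

Let $T_\varepsilon$ be the least $T\ge1$ with $Reg^*(N,K,\rho,T)\le\varepsilon NT$, where $0<\varepsilon\le1$.

**Corollary 2.** *We always have $T_\varepsilon=O(\varepsilon^{-5}K^5\rho^2N\ln N)$. For each fixed odd $K\ge3$, there are $\varepsilon>0$ and $\rho=\Theta(N^{(K-1)/2})$ with $T_\varepsilon=\Omega(\rho^2N)$. A general bound $T_\varepsilon\le g(K,\varepsilon)\rho^aN^b$ is impossible if $a<2$, and also if $a=2$ and $b<1$.*

*Proof.* The first claim is (5). The second follows from Theorem 4, because $\binom NK=\Theta(N^{2d+1})=\Theta(\rho^2N)$. The general bound would therefore require $ad+b\ge2d+1$ for every $d\ge1$. ∎

With a known topology, (1) needs only $O(\varepsilon^{-2}K\rho\ln N)$ stages.

## VII. Conclusion

On non-stationary networks of polynomial rank, the factor $1-1/e$ in the guarantee of RSB is needed only for computational reasons. Removing it without knowing the topology raises the exponent of $T$ in polynomial regret bounds from $1/2$ to $2/3$. It also raises the worst-case learning time from about $\rho$ to about $\rho^2N$. We have not determined the best dependence on $\rho$ in the $T^{2/3}$ term, and our lower bounds lose factors $2^{O(K)}$.

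## Appendix A: Proof of Theorem 1

Let $d=\lfloor K/2\rfloor$, and write $\|g\|_\xi^2=\xi(g^2)$ for a distribution $\xi$.

An *$(m,\kappa,\lambda)$-frame at level $j$* is a family $\mathcal B_j$ of at most $m$ sets, each of size at most $j$, with the following property. For every $I$ with $|I|\le j$ there is a function
$$p_{j,I}=\sum_{B\in\mathcal B_j}c_Bx_B\quad\text{with}\quad\|c\|_2^2\le\kappa,\qquad\|x_I-p_{j,I}\|^2_{\bar\mu}\le\lambda .$$
The frame is *integral* if the coefficients are integers. At level $0$ we take $\mathcal B_0=\{\emptyset\}$ and $p_{0,\emptyset}=1$. If $I\in\mathcal B_j$, we take $p_{j,I}=x_I$. Frames are not random.

For a family $\mathcal B$ of sets of size at most $d$, let $\Gamma_\xi=(\xi(x_{B\cup B'}))_{B,B'\in\mathcal B}$. Then $c^\top\Gamma_\xi c=\|\sum_Bc_Bx_B\|_\xi^2$. Every union has size at most $K$, so $\mathbb E\|\Gamma_\nu-\Gamma_{\bar\mu}\|_F^2\le|\mathcal B|^2\sigma^2$. Hence, for each such family, some realization of $\nu$ satisfies
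$$\|\Gamma_\nu-\Gamma_{\bar\mu}\|_F\le|\mathcal B|\,\sigma.\tag{6}$$

**Lemma 1.** *At every level $j\le d$ there is an integral $(r,r,r^2\sigma)$-frame.*

*Proof.* A *relation* on $\mathcal B$ is a nonzero $c\in\{-1,0,1\}^{\mathcal B}$ with $c^\top\Gamma_{\bar\mu}c\le r^2\sigma$. We claim that every family of $r$ sets of size at most $j$ has a relation.

Fix $\nu$ as in (6). Choose at most $\rho$ sets $A$ in its support whose vectors $\phi_A$ span those of the whole support. Evaluate the $2^r$ sums $\sum_{B\in\mathcal B'}x_B$, for $\mathcal B'\subseteq\mathcal B$, at the chosen sets. There are at most $(r+1)^\rho<2^r$ outcomes, so two sums agree.

Their difference is a combination $\sum_Bc_Bx_B$, with $c\in\{-1,0,1\}^{\mathcal B}$ nonzero, that vanishes at the chosen sets. Its value at $A$ is linear in $\phi_A$, so it vanishes on the whole support of $\nu$. Thus $c^\top\Gamma_\nu c=0$, and (6) gives $c^\top\Gamma_{\bar\mu}c\le\|c\|_2^2\,r\sigma\le r^2\sigma$. This proves the claim.

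Let $\mathcal B_j$ be a maximal family of sets of size at most $j$ that has no relation. By the claim, $|\mathcal B_j|<r$. Adding any other set $I$ of size at most $j$ creates a relation, in which $I$ must have coefficient $\pm1$. Solving for $x_I$ gives $p_{j,I}$. ∎

**Lemma 2.** *At every level $j\le d$, and for every $\lambda>7\sqrt\rho\,\sigma$, there is a $(4\rho,1,\lambda)$-frame.*

*Proof.* Associate with each set $B$ of size at most $j$ the vector $y_B=(x_B/\sqrt\lambda,\mathbf e_B)$. The first component lies in $L_2(\bar\mu)$, and the $\mathbf e_B$ are orthonormal. The Gram matrix of $(y_B)_{B\in\mathcal B}$ is $M_{\mathcal B}=\mathrm{Id}+\Gamma_{\bar\mu}/\lambda$. For $I\notin\mathcal B$, the squared distance from $y_I$ to the span of these vectors is
$$h(I,\mathcal B)=\frac{\det M_{\mathcal B\cup\{I\}}}{\det M_{\mathcal B}}=1+\min_c\Big\{\|c\|_2^2+\frac1\lambda\Big\|x_I-\sum_{B\in\mathcal B}c_Bx_B\Big\|_{\bar\mu}^2\Big\}.$$

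Choose $\mathcal B_j$ to maximize $2^{-|\mathcal B|}\det M_{\mathcal B}$. Then $h(I,\mathcal B_j)\le2$ for all $I\notin\mathcal B_j$, which gives $p_{j,I}$. Also $h(B,\mathcal B_j\setminus\{B\})\ge2$ for all $B\in\mathcal B_j$.

Suppose $\mathcal B_j$ has a subfamily $\mathcal B$ of size $4\rho$. Passing to a subfamily can only increase distances. The diagonal entries of $M_{\mathcal B}^{-1}$ are therefore $1/h(B,\mathcal B\setminus\{B\})\le1/2$, and $\operatorname{tr}M_{\mathcal B}^{-1}\le2\rho$.

Now fix $\nu$ as in (6). The matrix $\Gamma_\nu$ is an average of matrices $v_Av_A^\top$, where $v_A$ is $\phi_A$ restricted to the coordinates in $\mathcal B$. So it has rank at most $\rho$. Let $\Pi$ be the orthogonal projection onto a $3\rho$-dimensional subspace of its kernel. Then
$$\operatorname{tr}(\Pi\Gamma_{\bar\mu})=\operatorname{tr}\big(\Pi(\Gamma_{\bar\mu}-\Gamma_\nu)\big)\le\sqrt{3\rho}\cdot4\rho\sigma<\rho\lambda .$$
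Since $M_{\mathcal B}^{-1}\succeq0$ and $M_{\mathcal B}^{-1}\succeq\mathrm{Id}-\Gamma_{\bar\mu}/\lambda$,
$$\operatorname{tr}M_{\mathcal B}^{-1}\ge\operatorname{tr}(\Pi M_{\mathcal B}^{-1})>3\rho-\rho=2\rho .$$
This is a contradiction, so $|\mathcal B_j|<4\rho$. ∎

**Lemma 3.** *Suppose $(m,\kappa,\lambda)$-frames exist at levels $0,\dots,d$, and put $\delta=K^2(\lambda+\kappa m\sqrt N\tau)$. Then $\mathcal E\le7\sqrt\delta$. If the frames are integral, then $\mathcal E\le7\delta$.*

*Proof.* **Step 1: polynomially many test sets.** For $1\le j\le d$ and $i\in\mathcal N$, let $\mathcal L_{j,i}$ list the sets $B\cup\{i\}$ with $B\in\mathcal B_{j-1}$, followed by the sets in $\mathcal B_j$. The list has at most $2m$ entries, each of size at most $j$. Define
$$Z_j=\max_{i}\Big\|\big((\mu-\bar\mu)(x_{B\cup B'})\big)_{B,B'\in\mathcal L_{j,i}}\Big\|_F,$$
$$Z_0=\max_{|O|=K-2d}\Big\|\big((\mu-\bar\mu)(x_{B\cup B'\cup O})\big)_{B,B'\in\mathcal B_d}\Big\|_F .$$
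All these unions have size at most $K$, and each maximum has at most $N$ terms. Bounding the square of a maximum by the sum of the squares gives
$$\mathbb EZ_j\le2m\sqrt N\tau,\qquad\mathbb EZ_0\le m\sqrt N\tau .$$
Put $\eta=d\sum_{j=1}^d(4\lambda+2\kappa Z_j)$. Since $4d^2\le K^2$, we have $\mathbb E\eta\le\delta$ and $\kappa\,\mathbb EZ_0\le\delta$.

**Step 2: sets of size $d$.** Let $I=\{i_1,\dots,i_d\}$, $I_j=\{i_1,\dots,i_j\}$ and $p_j=p_{j,I_j}$. Define
$$g_j=x_{\{i_j\}}p_{j-1}-p_j=x_{\{i_j\}}(p_{j-1}-x_{I_{j-1}})+(x_{I_j}-p_j).$$
The second expression gives $\|g_j\|_{\bar\mu}^2\le4\lambda$. The first writes $g_j$ as a combination over $\mathcal L_{j,i_j}$ whose coefficient vector has squared norm at most $2\kappa$. Hence $\|g_j\|_\xi^2\le4\lambda+2\kappa Z_j$ for both $\xi=\mu$ and $\xi=\bar\mu$.

Telescoping gives $x_I-p_d=\sum_{j=1}^dg_j\,x_{I\setminus I_j}$. The factors $x_{I\setminus I_j}$ take values in $\{0,1\}$, so the triangle and Cauchy–Schwarz inequalities give
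$$\|x_I-p_{d,I}\|_\xi^2\le\eta\qquad\text{for all }|I|=d\text{ and }\xi\in\{\mu,\bar\mu\}.\tag{7}$$

**Step 3: sets of size $K$.** Partition $S$ into $I,I',O$ with $|I|=|I'|=d$. Write $p=p_{d,I}$, $p'=p_{d,I'}$, $u=x_I-p$ and $u'=x_{I'}-p'$. Then
$$|x_S-x_Opp'|=x_O\,|x_Iu'+x_{I'}u-uu'|\le|u|+|u'|+|uu'|.$$
Moreover, $|(\mu-\bar\mu)(x_Opp')|\le\kappa Z_0$. With (7), this yields, for all $S$ simultaneously,
$$|\mu(x_S)-\bar\mu(x_S)|\le4\sqrt\eta+2\eta+\kappa Z_0 .$$
So $\mathcal E\le4\sqrt\delta+3\delta$. Since also $\mathcal E\le1$, we get $\mathcal E\le7\sqrt\delta$.

For integral frames, $u$ and $u'$ are integer-valued, so $|u|\le u^2$ and $|u'|\le u'^2$. The bound becomes $6\eta+\kappa Z_0$, whose expectation is at most $7\delta$. ∎

Lemmas 1 and 3 give (2). Lemmas 2 and 3 give (3) as $\lambda$ decreases to $7\sqrt\rho\,\sigma$. ∎

## Appendix B: Proof of Theorem 2

Consider the finite zero-sum game between deterministic policies and graph sequences of rank at most $\rho$, with payoff $\sum_t(f_t(S^*)-f_t(S_t))$. For a random network, $OPT\le\mathbb E\sum_tf_t(S^*)$, so the value of this game is at least $Reg^*$. By the minimax theorem, it suffices to bound the expected payoff $R$ of Alg. 1 under an arbitrary prior.

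**One stage.** Condition on $\mathcal H_t$. The expected fraction of users that the algorithm misses is at most
$$\gamma+\min_{|S|=K}\bar\mu_t(x_S)\le\gamma+\mathbb E[\bar\mu_t(x_{S^*})\mid\mathcal H_t].$$
The expected fraction that $S^*$ misses is $\mathbb E[\mu_t^*(x_{S^*})\mid\mathcal H_t]$. Hence
$$\frac R{NT}\le\gamma+\frac1T\sum_{t=1}^T\mathbb E\max_{|S|=K}|\mu^*_t(x_S)-\bar\mu_t(x_S)|.\tag{8}$$
The distribution $\nu_t$ is supported on sets $A$ with $\phi_A\in V$. Both $\nu_t$ and $\mu_t^*$ have conditional mean $\bar\mu_t$. So, given $\mathcal H_t$, Theorem 1 applies to $\bar\mu_t,\nu_t,\mu_t^*$ with parameters $\sigma_t,\tau_t$.

**Information gain.** For a random variable $Y\in[0,1]$ and a finite random variable $\theta$, Pinsker's inequality bounds the mutual information by
$$\mathrm I(\theta;Y)\ge2\,\mathrm{Var}(\mathbb E[Y\mid\theta]).$$
The mode is drawn independently of the network and the past. Given $\mathcal H_t$, the record of stage $t$ therefore has mutual information at least $\gamma\sigma_t^2$ with $V$, and at least $\gamma\tau_t^2$ with $S^*$.

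The space $V$ is spanned by at most $\rho$ vectors $\phi_A$, so it takes at most $2^{\rho N}$ values. The set $S^*$ takes at most $N^K$ values. The chain rule and the Cauchy–Schwarz inequality give
$$\frac1T\sum_t\mathbb E\sigma_t\le\sqrt{\frac{\rho N}{\gamma T}},\qquad\frac1T\sum_t\mathbb E\tau_t\le\sqrt{\frac{K\ln N}{\gamma T}}.\tag{9}$$

**Choice of $\gamma$.** Let $\Lambda_1=K^4r^4N(\rho+K\ln N)$. By (2), (8) and (9),
$$\frac R{NT}\le\gamma+7\sqrt2\,\Big(\frac{\Lambda_1}{\gamma T}\Big)^{1/2}.$$
The choice $\gamma=(\Lambda_1/T)^{1/3}$ proves (4).

Let $\Lambda_2=K^5\rho^2N\ln N$. By (3), (8), (9), Jensen's inequality and $K\ln N\ge1$,
$$\frac R{NT}\le\gamma+7\sqrt{11}\,\Big(\frac{\Lambda_2}{\gamma T}\Big)^{1/4}.$$
The choice $\gamma=(\Lambda_2/T)^{1/5}$ proves (5). If either choice exceeds 1, the corresponding bound exceeds $NT$ and holds trivially.

Finally, restrict the game to sequences in which no user reaches more than $D$ users. All values $\mu_t(x_Q)$ with $|Q|\le K$ then lie in an interval of length $KD/N$. This multiplies the term $\gamma$ in (8) and both right-hand sides in (9) by $KD/N$. Since (2) is linear in $\sigma$ and $\tau$, the last claim follows. ∎

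## Appendix C: Proof of Theorem 3

**Step 1: users.** Put $m=\lfloor N/(32K+1)\rfloor\ge32K$ and $n=16m$. For $k=1,\dots,K$, community $k$ consists of a set $C_k$ of $n$ *candidates* and a set $E_k$ of $n$ other users. Fix $e_k\in E_k$.

The remaining $w=N-2Kn$ users form the audience $W$. We have $m\le w\le m+32K$, so $n/16\le w\le n/8$ and $n\ge N/(3K)$. The hidden set $s=\{s_1,\dots,s_K\}$ contains an independent uniformly random candidate $s_k\in C_k$ for each $k$.

**Step 2: masks.** A *splitting* divides every community into a side 0 and a side 1, each of size $n$. We claim that there is a list $\Omega$ of $L=\lceil8K4^K\ln(2N)\rceil+1$ splittings with the following property. Every assignment of sides to at most $K$ users outside $W$ agrees with at least a fraction $4^{-K}/2$ of the list.

It is enough to treat assignments to exactly $K$ users. A uniformly random splitting agrees with such an assignment with probability at least $((n-K)/2n)^K\ge4^{-K}$. For $L$ independent splittings, the Chernoff bound gives failure probability at most $\exp(-L4^{-K}/8)<(2N)^{-K}$. There are at most $(2N)^K$ assignments, so a union bound proves the claim.

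**Step 3: graphs.** Set
$$q=8^{-K-1},\qquad\epsilon=\frac q{8K}\min\Big\{1,\ \Big(\frac nT\Big)^{1/3},\ \Big(\frac{n^K}T\Big)^{1/2}\Big\}.$$
The audience is always a block. Another block is *linked* if its edges to $W$ are live. The only live edges are these links and the edges inside blocks. Given $s$, the stages are independent, and each has one of three types.

- *Base*, with probability $1/2$. Each $C_k$ is a block, linked according to an independent fair coin. Each $E_k$ consists of two fixed unlinked blocks of size $n/2$.
- *Mask*, with probability $1/2-\epsilon$. The blocks are the $2K$ sides of a uniformly random member of $\Omega$. They are linked according to independent fair coins.
- *Rare*, with probability $\epsilon$. The blocks $(C_k\setminus\{s_k\})\cup\{e_k\}$ are linked according to independent fair coins. Independently, a uniformly random subfamily of odd size of the $K$ blocks $(E_k\setminus\{e_k\})\cup\{s_k\}$ is linked.

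For each $s$ there are at most $4^K(L+2)$ possible graphs. Each has at most $3K+1$ blocks, and hence at most $3K+1$ reverse reachable sets. The rank and the number of graphs are therefore at most $2^{O(K)}\ln N$.

**Step 4: the cost of deviating.** Fix a deterministic policy. It *deviates* in a stage if it selects a seed that is not a candidate from a community so far unused in that stage. We rely on one property of the construction:

> (P) Candidates from distinct communities lie in distinct blocks of size $n$. Unless they form the whole set $s$, their links are independent fair coins, conditionally on each of the three types.

At most $K-1$ gains are seen before the first deviating seed is chosen. By (P), the event of a deviation is independent of the type. In a base stage, the first deviating seed adds at most $n/2$ users outside $W$. No seed ever adds more than $n$ such users. So if the policy deviates with probability $\beta$, given $s$ and the past, its expected spread outside $W$ is at most
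$$Kn-\beta n/4\le Kn-2w\beta .$$

Let $Q_t$ be the set the policy would select in stage $t$ if every gain in that stage equalled $n$. This set is determined by the past. Consider a repaired strategy that, from the first deviation on, instead selects candidates outside $s$ from unused communities. By (P), it misses $W$ with probability $2^{-K}$ if $Q_t\ne s$. If $Q_t=s$, the probability is $2^{-K}(1-\epsilon)$, because $s$ always reaches $W$ in a rare stage. The repair changes the probability of reaching $W$ by at most $\beta$.

The set $s$ has expected spread $Kn+w-w2^{-K}(1-\epsilon)$. So, with $\Delta=w2^{-K}\epsilon$, the expected regret of the stage against $s$ is at least $w\beta+\Delta\mathbf 1[Q_t\ne s]$. Let $X$ count the stages with a deviation, and let $Y_s$ count the stages with $Q_t=s$. The total expected regret against $s$ satisfies
$$R_s\ge\mathbb E_s\big[wX+\Delta(T-Y_s)\big].$$

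Define a truncated policy that follows the original one until more than $\epsilon T$ completed stages have had a deviation. Afterwards it plays a fixed sequence without deviations. It deviates in at most $\epsilon T+1$ stages. Let $Y_s'$ be its value of $Y_s$. On any graph sequence, either the two policies coincide or $wX>w\epsilon T\ge\Delta T$. Therefore
$$R_s\ge\Delta\,(T-\mathbb E_sY'_s).\tag{10}$$

**Step 5: information.** A *transcript* $z$ of a stage lists its seeds in order, together with their gains. Let $p_s(z)$ be the probability that these seeds, played in this order, produce these gains.

The value $p_s(z)$ is the same for all $s$ that avoid the seeds, and such $s$ exist since $n>K$. Call this common value $p_0(z)$. The same definition applies to shorter transcripts and is consistent with taking prefixes. It thus gives a reference law $P_0$ for the whole run of the truncated policy, and $P_0$ does not depend on $s$. Let $P_s$ be the true law of the run.

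Call $z$ *informative for $s$* if its seed set equals $s$, or if it contains a deviation and its seed set meets $s$. For all other $z$ we have $p_s(z)=p_0(z)$, by the definition of $p_0$ and by (P).

Only the rare type depends on $s$, so $|p_s(z)-p_0(z)|\le\epsilon$. If the two values differ, then $z$ can occur in a rare stage for some hidden set. In rare and mask stages alike, each community consists of two blocks of size $n$. The gains are then determined by the side of each seed outside $W$ and by the links of at most $K$ blocks. By Step 2, the mask type contributes at least
$$\frac14\cdot\frac{4^{-K}}2\cdot2^{-K}=q$$
to both $p_s(z)$ and $p_0(z)$. For such $z$ it follows that
$$\frac{(p_0(z)-p_s(z))^2}{p_s(z)}\le\frac{\epsilon^2}{q}\le\frac{\epsilon^2}{q^2}\,p_0(z).$$
Relative entropy is at most the $\chi^2$ divergence. By the chain rule over stages,
$$\mathrm{KL}(P_0\|P_s)\le\frac{\epsilon^2}{q^2}\,\mathbb E_0[\text{number of stages informative for }s].$$

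A fixed $K$-set meets a uniformly random $s$ with probability at most $K/n$, and equals it with probability at most $n^{-K}$. The average of $\mathrm{KL}(P_0\|P_s)$ over $s$ is therefore at most
$$\frac{\epsilon^2}{q^2}\Big(\frac{K(\epsilon T+1)}n+\frac T{n^K}\Big)\le\frac1{512}+\frac1{64}+\frac1{64}<\frac18 .$$

**Step 6: conclusion.** By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_s$ is at most $1/4$. Since $0\le Y_s'\le T$ and $\sum_sY'_s\le T$, the average of $\mathbb E_sY'_s$ is at most $Tn^{-K}+T/4\le T/2$. By (10), the average of $R_s$ is at least
$$\frac{\Delta T}2=\frac{w\,2^{-K}q}{16K}\min\big\{T,\ n^{1/3}T^{2/3},\ \sqrt{n^KT}\big\}.$$
This has the claimed form, because $w\ge N/(48K)$, $n\ge N/(3K)$ and $n^K\ge(3e)^{-K}\binom NK$.

The distribution of the graph sequence does not depend on the policy, so the bound also holds on average for every randomized policy. Some realization of $s$ and of the graphs attains it, and on that realization $OPT\ge\sum_tf_t(s)$. ∎

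## Appendix D: Proof of Theorem 4

We use the following result of [24]. For every $n$ there is a uniform probability space with at most $2(2n)^d$ points that carries $n$ fair bits, any $2d+1$ of which are independent.

**The network.** The audience consists of $2K$ blocks of size $\lfloor N/(4K)\rfloor$. Its total size $w$ lies between $N/4$ and $N/2$. The other $n=N-w$ users are *sources*. Let $s$ be a uniformly random $K$-set of sources.

In each stage, independently, every source receives a bit. The sources outside $s$ take their bits from a random point of the space above. Those in $s$ take theirs from an independent uniformly random vector of odd weight. A source with bit 1 has live edges to the whole audience, and a source with bit 0 has no live edges.

For each $s$ there are at most $2^K(2n)^d$ possible graphs. The reverse reachable sets are $n$ singletons and at most $2K$ further sets per graph. So the rank is at most $2^{O(K)}N^d$.

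The set $s$ always has spread $K+w$, which no $K$-set exceeds. Any set of at most $K$ sources other than $s$ has independent fair bits.

**One stage.** Fix a deterministic policy. Let $Q_t$ be the sequence it would select in stage $t$ if every seeded source had bit 0. Suppose that $Q_t\ne s$ as a set, and that $Q_t$ contains $k$ sources. With probability $2^{-k}$ all their bits are 0. The policy then misses the whole audience if $k=K$, and at least half of it if $k<K$. In both cases the expected regret of the stage is at least $2^{-K}w$.

**Information.** Once a source with bit 1 has been seeded, each later source gains 1 and each later audience member gains 0. The transcript of the stage is thus determined by the position of the first bit 1 along $Q_t$, if there is one. Its law is the same for all $s\ne Q_t$.

We can therefore couple the run with a reference run that is independent of $s$, so that the two agree until the first stage with $Q_t=s$. It follows that
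$$\Pr\big[s\in\{Q_1,\dots,Q_t\}\big]\le t\Big/\tbinom nK .$$
Every stage has nonnegative regret against $s$, so the expected total is at least
$$2^{-K-1}w\,\min\Big\{T,\Big\lfloor\tfrac12\tbinom nK\Big\rfloor\Big\}.$$
Finally, $\binom nK\ge(N/2K)^K\ge\max\{2,(2e)^{-K}\binom NK\}$. Averaging as at the end of Appendix C gives the required graph sequence for every randomized policy. ∎
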